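# A SHORT PROOF OF THE CONVERGENCE OF TWO EXTRAGRADIENT METHODS FOR VARIATIONAL INEQUALITIES AND STRICT PSEUDO-CONTRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Petruşel, Lee and Wong proposed two extragradient algorithms for finding a common fixed point of finitely many strict pseudo-contractions that also solves a monotone Lipschitz variational inequality in a Hilbert space. We give a short, self-contained proof of their weak convergence theorem for the parallel algorithm, under their hypotheses and the condition that the weights stay away from zero. Their proof uses this condition but their statement omits it, and an example on the real line shows that the statement is false without it. Our proof writes the solution set as one intersection of half-spaces and then obtains the weak limit and the strong limit of the projected iterates from a single estimate. The same argument proves their cyclic theorem and their two strong convergence theorems under the original hypotheses.

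*Mathematics Subject Classification:* 47H05, 47H09, 47J20.

*Key words and phrases:* Strict pseudo-contraction, variational inequality, extragradient algorithm, Minty's lemma, Fejér monotone sequence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. For $A:C\to H$, the solution set of the variational inequality $\mathrm{VI}(A,C)$ is
$$\Omega=\{u\in C:\langle Au,v-u\rangle\ge0\ \text{ for all }v\in C\}.$$

**Definition 1.1.** We call $A:C\to H$ *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$, and *$k$-Lipschitz continuous* ($k>0$) if $\|Ax-Ay\|\le k\|x-y\|$, for all $x,y\in C$.

**Definition 1.2** ([7]). For $0\le\kappa<1$, we call $S:C\to C$ a *$\kappa$-strict pseudo-contraction* if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\qquad x,y\in C.$$
Its fixed point set is written $F(S)$. The case $\kappa=0$ is that of a nonexpansive mapping.

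Mann's iteration for one strict pseudo-contraction was analysed by Marino and Xu [12], and its parallel and cyclic versions for finite families by Acedo and Xu [1]. Building on Korpelevich [10] and on Takahashi and Toyoda [17], Nadezhkina and Takahashi treated a variational inequality together with one nonexpansive mapping.

**Theorem 1.1** ([14, Theorem 3.1]). *Suppose that $A:C\to H$ is monotone and $k$-Lipschitz continuous, $S:C\to C$ is nonexpansive, and $F(S)\cap\Omega\ne\emptyset$. Let $\{\lambda_n\}$ and $\{\alpha_n\}$ lie in compact subintervals of $(0,1/k)$ and $(0,1)$, respectively. For any $x_0\in C$, the sequences*
$$y_n=P_C(x_n-\lambda_nAx_n),\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP_C(x_n-\lambda_nAy_n)$$
*converge weakly to $\lim_nP_{F(S)\cap\Omega}x_n$.*

Ceng, Petruşel, Lee and Wong [9] joined these two lines of work. Their main result, [9, Theorem 3.1], asserts weak convergence of algorithm (3.1) below for arbitrary positive weights $\lambda_i^{(n)}$. In that generality it is false (Example 3.1). Its proof asserts, just after formula (3.6) of [9], that subsequential limits of the weights are positive. This amounts to $\inf_n\lambda_i^{(n)}>0$ for each $i$, a hypothesis that does appear in [9, Theorem 5.1]. We prove the theorem with this hypothesis restored and nothing else changed. Section 4 then weakens the hypothesis enough to include the cyclic algorithm.

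The proof in [9] relies on the demiclosedness principle, two results on convex combinations of strict pseudo-contractions, Rockafellar's theorem [16] that $A+N_C$ is maximal monotone, an Opial-type argument, and a lemma of [17] on projected iterates. Kubota, Takahashi and Takeuchi [11] later generalized Theorem 1.1 with different proofs.

The most economical route we know in the literature is to assemble the theorem from the calculus of weakly regular operators of Cegielski, Reich and Zalas [8] and the standard facts on Fejér monotone sequences [3, Theorem 2.16], [5, Fact 2.1]. That route needs a closedness argument for each of the two kinds of step, and theorems preserving regularity under convex combinations and products. It also needs Opial's lemma and a separate proof that the projected iterates converge.

Our proof uses none of these results. It rests on two lemmas, each proved in a few lines.

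1. Lemma 2.1 describes the whole solution set by inequalities that are affine in the unknown. Closedness and convexity are then evident, and weak limits pass directly through the inequalities. For $A$, the inequalities come from the same estimate that makes the algorithm descend.
2. Lemma 2.2 shows that a weak cluster point in the solution set is the strong limit of the projected iterates. This gives the uniqueness of the cluster point, the convergence of the projections and the equality of the two limits at once.

The ingredients are classical, and our contribution is their reduction to this short argument. Lemma 2.1 is Minty's device [13], whose use for $I-S$ goes back to Browder [6], and (2.2) is from [7]. Keeping a free test point in the extragradient estimate follows Nemirovski [15]. A weighted residual estimate like ours appears in [8, Fact 2.7]. The statement of Lemma 2.2 also follows from known properties of asymptotic centers [2, Lemma 3.2 and Fact 3.3]. Section 4 uses the idea of intermittent control [3], and Section 5 uses the usual Haugazeau argument [1, 4].

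**Notation.** We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $\omega_w(x_n)$ for the set of weak limits of subsequences of $\{x_n\}$.

## 2. Preliminaries

The following assumption is in force from now on, except in Lemma 2.2.

**(H)** $A:C\to H$ is monotone and $k$-Lipschitz continuous; $S_i:C\to C$ is a $\kappa_i$-strict pseudo-contraction for $1\le i\le N$; $\kappa=\max_i\kappa_i$; and
$$D:=\bigcap_{i=1}^NF(S_i)\cap\Omega\ne\emptyset .$$

We use only the basic properties of projections, the weak closedness of $C$, and the weak sequential compactness of closed balls. A point $p=P_C(x-g)$ satisfies $\langle x-g-p,v-p\rangle\le0$ for all $v\in C$, which can be rewritten as
$$\|p-v\|^2+\|p-x\|^2\le\|x-v\|^2+2\langle g,v-p\rangle,\qquad v\in C.\tag{2.1}$$

Put $B_0=A$ and $B_i=I-S_i$ for $1\le i\le N$. Substituting $S_i=I-B_i$ in Definition 1.2 and expanding the square gives
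$$(1-\kappa)\|B_ix-B_iy\|^2\le2\langle B_ix-B_iy,x-y\rangle,\qquad x,y\in C,\ 1\le i\le N.\tag{2.2}$$
Hence all of $B_0,\dots,B_N$ are monotone and, by the Cauchy–Schwarz inequality, Lipschitz continuous.

**Lemma 2.1.** *We have*
$$D=\{z\in C:\langle B_iv,v-z\rangle\ge0\ \text{ for all }v\in C,\ 0\le i\le N\}.$$
*In particular, $D$ is closed and convex.*

*Proof.* If $z\in D$, then $\langle B_iv,v-z\rangle\ge\langle B_iz,v-z\rangle\ge0$. Conversely, let $z$ belong to the set on the right. Replace $v$ by $z+s(v-z)$, divide by $s\in(0,1]$ and let $s\to0$. This gives $\langle B_iz,v-z\rangle\ge0$ for all $v\in C$. For $i=0$ it says that $z\in\Omega$. For $i\ge1$, the choice $v=S_iz$ gives $-\|B_iz\|^2\ge0$, so $S_iz=z$. ∎

**Lemma 2.2.** *Let $K\subset H$ be nonempty, closed and convex, and suppose that $\|x_{n+1}-u\|\le\|x_n-u\|$ for all $u\in K$ and $n\ge0$. If $z\in K\cap\omega_w(x_n)$, then $P_Kx_n\to z$.*

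*Proof.* Put $p_n=P_Kx_n$ and $d_n=\|x_n-p_n\|$. For $m\ge n$ we have $d_m\le\|x_m-p_n\|\le d_n$, so $d_n$ decreases to some $d\ge0$. Since $\|x_m-z\|\ge d_m\ge d$,
$$d_n^2\ge\|x_m-p_n\|^2\ge d^2+2\langle x_m-z,z-p_n\rangle+\|z-p_n\|^2.$$
Let $m\to\infty$ along a subsequence converging weakly to $z$. We obtain $\|z-p_n\|^2\le d_n^2-d^2$, which tends to $0$. ∎

## 3. Parallel-extragradient Algorithm

Here and below, *weights* are numbers $\lambda_i^{(n)}\ge0$ with $\sum_{i=1}^N\lambda_i^{(n)}=1$ for every $n\ge0$.

**Theorem 3.1.** *Assume* (H). *Starting from $x_0\in C$, define*
$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\\ t_n=P_C(x_n-\lambda_nAy_n),\\ x_{n+1}=\alpha_nt_n+(1-\alpha_n)\sum_{i=1}^N\lambda_i^{(n)}S_it_n,\end{cases}\tag{3.1}$$
*where the parameters and weights satisfy*

(i) $0<a\le\lambda_n\le b<1/k$ *for all $n$;*

(ii) $\kappa<\alpha\le\alpha_n\le\beta<1$ *for all $n$;*

(iii) $\inf_n\lambda_i^{(n)}>0$ *for each $i$.*

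*Then there is $z\in D$ such that $x_n\rightharpoonup z$, $y_n\rightharpoonup z$ and $P_Dx_n\to z$.*

*Proof.* All iterates lie in $C$. Put
$$e_n=\|x_n-y_n\|^2+\|y_n-t_n\|^2,\qquad G_n=\sum_{i=1}^N\lambda_i^{(n)}B_it_n,\qquad r_n=\sum_{i=1}^N\lambda_i^{(n)}\|B_it_n\|^2.$$

**Step 1.** *For each $u\in D$ the sequence $\|x_n-u\|$ is nonincreasing. Moreover $e_n\to0$ and $r_n\to0$.*

Let $v\in C$. Apply (2.1) to $t_n$ with test point $v$, and to $y_n$ with test point $t_n$. When the two inequalities are added, $\|x_n-t_n\|^2$ cancels and leaves
$$\|t_n-v\|^2+e_n\le\|x_n-v\|^2+2\lambda_n\langle Ay_n,v-y_n\rangle+2\lambda_n\langle Ax_n-Ay_n,t_n-y_n\rangle.$$
The last term is at most $2bk\|x_n-y_n\|\|t_n-y_n\|\le bk\,e_n$. Hence
$$\|t_n-v\|^2+(1-bk)e_n\le\|x_n-v\|^2+2\lambda_n\langle Ay_n,v-y_n\rangle,\qquad v\in C.\tag{3.2}$$

Let $u\in D$. Convexity of $\|\cdot\|^2$, and (2.2) with $B_iu=0$, give
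$$\|G_n\|^2\le r_n,\qquad(1-\kappa)r_n\le2\langle G_n,t_n-u\rangle.\tag{3.3}$$
Since $x_{n+1}=t_n-(1-\alpha_n)G_n$, expanding the square yields
$$\|x_{n+1}-u\|^2\le\|t_n-u\|^2-(1-\alpha_n)(\alpha_n-\kappa)r_n.$$
For $v=u$ the last term of (3.2) is nonpositive, by Lemma 2.1. Therefore
$$\|x_{n+1}-u\|^2+(1-bk)e_n+(1-\beta)(\alpha-\kappa)r_n\le\|x_n-u\|^2,$$
which proves Step 1. In particular, the iterates are bounded.

**Step 2.** *$\omega_w(x_n)\subset D$.*

By (iii) and $r_n\to0$, we have $B_it_n\to0$ for $1\le i\le N$. Fix $v\in C$. Monotonicity, (3.2) and $x_n-t_n\to0$ give
$$\begin{aligned}2\lambda_n\langle B_0v,v-y_n\rangle&\ge\|t_n-v\|^2-\|x_n-v\|^2\to0,\\ \langle B_iv,v-t_n\rangle&\ge\langle B_it_n,v-t_n\rangle\to0\qquad(1\le i\le N).\end{aligned}$$
If a subsequence of $\{x_n\}$ converges weakly to $z$, then $z\in C$. The corresponding subsequences of $\{y_n\}$ and $\{t_n\}$ also converge weakly to $z$, because $e_n\to0$. As $\lambda_n\ge a>0$, passing to the limit gives $\langle B_iv,v-z\rangle\ge0$ for $0\le i\le N$. Thus $z\in D$ by Lemma 2.1.

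**Step 3.** *The sequences converge.*

By Steps 1 and 2 and Lemma 2.2, $P_Dx_n$ converges in norm to every point of $\omega_w(x_n)$. So the bounded sequence $\{x_n\}$ has exactly one weak cluster point $z$. Hence $x_n\rightharpoonup z\in D$ and $P_Dx_n\to z$. Finally, $y_n\rightharpoonup z$ because $e_n\to0$. ∎

Condition (iii) cannot be replaced by mere positivity of the weights.

**Example 3.1.** Take $H=C=\mathbb R$, $A=0$, $k=1$, $N=2$, $S_1=I$ and $S_2=\frac12I$. Then $\kappa=0$ and $D=\{0\}$. Choose
$$x_0=1,\qquad\lambda_n=\alpha_n=\tfrac12,\qquad\lambda_2^{(n)}=2^{-n-1},\qquad\lambda_1^{(n)}=1-2^{-n-1}.$$
Every hypothesis printed in [9, Theorem 3.1] holds. However, $x_{n+1}=(1-2^{-n-3})x_n$, so
$$x_n\ge1-\sum_{j\ge0}2^{-j-3}=\tfrac34\qquad\text{for all }n.$$
Thus $\{x_n\}$ does not converge to a point of $D$.

**Remark 3.1.** If $C=H$, then $\Omega=A^{-1}0$. If moreover $S_i=(I+rM_i)^{-1}$, with $r>0$ and $M_i$ maximal monotone, then $\kappa=0$ and $F(S_i)=M_i^{-1}0$. These cases of Theorem 3.1 are [9, Corollaries 3.1 and 3.2] with (iii) added. The corollaries need the correction too, since the mappings in Example 3.1 are the resolvents of $0$ and $I$ with $r=1$.

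## 4. Cyclic-extragradient Algorithm

The cyclic algorithm is (3.1) with $\lambda_i^{(n)}=1$ when $i\equiv n+1\pmod N$, and $\lambda_i^{(n)}=0$ otherwise. Both these weights and those of Section 3 satisfy the following condition.

(iii′) *There are $\delta>0$ and an integer $L\ge1$ such that, for every $i$ and $n$, some $m\in\{n,\dots,n+L-1\}$ has $\lambda_i^{(m)}\ge\delta$.*

For the cyclic weights, take $\delta=1$ and $L=N$. The next result therefore contains [9, Theorem 4.1], where the mappings are numbered from $0$.

**Theorem 4.1.** *Theorem 3.1 remains true with* (iii′) *in place of* (iii).

*Proof.* Condition (iii) served only to show that $B_it_n\to0$ for $1\le i\le N$. By Step 1,
$$x_{n+1}-x_n=(t_n-x_n)-(1-\alpha_n)G_n\to0,$$
and so $t_{n+1}-t_n\to0$. Fix $i$, and choose $m=m(n)$ as in (iii′). Then $\|B_it_m\|^2\le r_m/\delta\to0$. Also $t_m-t_n\to0$, because $0\le m-n<L$. Since $B_i$ is Lipschitz continuous, $B_it_n\to0$. ∎

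## 5. Strong Convergence

The following statement contains both [9, Theorem 5.1] and [9, Theorem 5.2].

**Theorem 5.1.** *Assume* (H), (i), (iii′), *and $0\le\alpha_n<1$ for all $n$. Put $T_n=\sum_{i=1}^N\lambda_i^{(n)}S_i$. Starting from $x_0\in C$, define $y_n$ and $t_n$ as in* (3.1), *and let*
$$\begin{cases}z_n=\alpha_nt_n+(1-\alpha_n)T_nt_n,\\ C_n=\{z\in C:\|z_n-z\|^2\le\|t_n-z\|^2-(1-\alpha_n)(\alpha_n-\kappa)\|t_n-T_nt_n\|^2\},\\ Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0.\end{cases}$$
*These sequences are well defined. If $\|x_n-y_n\|\to0$, then $\{x_n\}$ and $\{y_n\}$ converge in norm to $q=P_Dx_0$.*

*Proof.* Define $e_n$, $G_n$ and $r_n$ as before. Estimates (3.2) and (3.3) still hold, since they do not involve $x_{n+1}$. We have $t_n-T_nt_n=G_n$ and $z_n=t_n-(1-\alpha_n)G_n$. Expanding the square and dividing by $1-\alpha_n$ gives
$$C_n=\{z\in C:(1-\kappa)\|G_n\|^2\le2\langle G_n,t_n-z\rangle\}.\tag{5.1}$$
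So $C_n$ is closed and convex, and it contains $D$ by (3.3).

We have $Q_0=C$. If $D\subset Q_n$, then $x_{n+1}$ is defined, and the characterization of the projection gives $D\subset C_n\cap Q_n\subset Q_{n+1}$. By induction the algorithm is well defined and $q\in Q_n$ for all $n$.

Every $z\in Q_n$ satisfies
$$\|z-x_n\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2.$$
The choices $z=q$ and $z=x_{n+1}$ show that $\|x_n-x_0\|$ is bounded and nondecreasing, and that $x_{n+1}-x_n\to0$.

Suppose that $\|x_n-y_n\|\to0$. Since $P_C$ is nonexpansive, $\|t_n-y_n\|\le bk\|x_n-y_n\|$, so $e_n\to0$. As $x_{n+1}\in C_n$, formula (5.1) gives
$$(1-\kappa)\|G_n\|\le2\|t_n-x_{n+1}\|\to0,$$
and then $r_n\to0$ by (3.3). Because $t_{n+1}-t_n\to0$, the proof of Theorem 4.1 gives $B_it_n\to0$ for $1\le i\le N$. Step 2 of the proof of Theorem 3.1 now gives $\omega_w(x_n)\subset D$.

Finally, $q\in Q_n$ means that
$$\|x_n-q\|^2\le\langle x_n-q,x_0-q\rangle.$$
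The right side has nonpositive upper limit, because $\{x_n\}$ is bounded, $\omega_w(x_n)\subset D$ and $q=P_Dx_0$. Hence $x_n\to q$, and so $y_n\to q$. ∎
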